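# Linear Tests for Q-Tensors and Some Classes of Structured Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real tensor $\mathcal A$ of order $m$ and dimension $n$ is a Q-tensor if the tensor complementarity problem $(q,\mathcal A)$ is solvable for every $q$. Song and Qi showed that the $n$ diagonal entries of a nonnegative tensor decide this property. We ask how many entries, or how many linear measurements, are needed to certify it when no signs are known. A family of measurements is called a test if it certifies an open set of tensors. For every $m\ge3$, the least number of entries in a test is $n^2$, and the only optimal choice is the entries $a_{ij\cdots j}$. We determine exactly which values of these entries force the Q-property. A test by arbitrary linear measurements needs at least $n(n+1)/2$ of them. For $m\ge13$ it needs $n^2$, and the optimal test is again unique. In contrast, every test for R-tensors or R$_0$-tensors needs at least $\binom{n+m-2}{m-1}$ measurements.

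**Key words:** Q-tensor, R$_0$-tensor, semi-positive tensor, majorization matrix, linear measurement, tensor complementarity problem.

**AMS subject classifications (2020):** 90C33, 15A69, 14P10.

## 1. Introduction

All matrices and tensors below are real, and $n\ge2$. We write $I_n=\{1,\dots,n\}$, $e=(1,\dots,1)^\top$, $e_j$ for the $j$th unit vector, and $\Delta=\{x\ge0:e^\top x=1\}$. For a vector $x$ we put $x^{[k]}=(x_1^k,\dots,x_n^k)^\top$, and $x_S$ is the sub-vector indexed by $S\subset I_n$. The space of tensors of order $m$ and dimension $n$ is $T_{m,n}$, and $d=m-1$ throughout.

A matrix $M$ is a Q-matrix if the linear complementarity problem $(q,M)$,
$$z\ge0,\qquad q+Mz\ge0,\qquad z^\top(q+Mz)=0,$$
is solvable for all $q$. Murty [7] proved that a nonnegative matrix is a Q-matrix exactly when its diagonal is positive. Cottle [2] proved that all principal submatrices of $M$ are Q-matrices exactly when $M$ is strictly semi-monotone. Pratihar, Gowda and Sivakumar [9] recently characterized the Q-property of some banded matrices by sign patterns and determinants.

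Song and Qi [13] introduced Q-tensors. They proved that R-tensors are Q-tensors and extended Murty's theorem to every order [13, Theorem 3.5]. Wang, Huang and Bai [15] obtained the Q-property for exceptionally regular tensors, and Gowda [5] for R$_0$-tensors of nonzero degree. All these classes consist of R$_0$-tensors. Huang, Suo and Wang [6] found Q-tensors that are not R$_0$-tensors, and gave a criterion for tensors with two equal rows. Sharma and Palpandi [12] gave further examples and studied symmetric tensors of rank one and two.

In the theorem of Song and Qi only $n$ of the $n^m$ entries are inspected, but the signs of all the others must be known in advance. This suggests the following question. *If nothing is known in advance, how much of a tensor must be measured before one can conclude that it is a Q-tensor?*

We have not found this question in the literature. The closest results concern affine spaces of nonsingular matrices. Extending a theorem of Gerstenhaber [4], Quinlan [10] and de Seguins Pazzis (see [11]) showed that such a space has codimension at least $n(n+1)/2$, and the extremal spaces are classified in [11]. Those results do not apply here, since a Q-matrix may be singular and the map defined by a Q-tensor may vanish at a positive vector. Needell, Swartworth and Woodruff [8] studied linear measurements for testing positive semidefiniteness.

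In Section 2 we define tests and prove a lemma that produces measurements which every test for Q-tensors must contain.

In Section 3 we first characterize the values of the $n^2$ entries $a_{ij\cdots j}$ that force the Q-property (Theorem 3.1). We then show, for every $m\ge3$, that no smaller set of entries is a test (Theorem 3.2) and that at least $n(n+1)/2$ linear measurements are needed (Theorem 3.3). Our main result, Theorem 3.4, shows that for $m\ge13$ and every $n$ the exact number of linear measurements is $n^2$, with a unique optimal test. Finally, Theorem 3.6 shows that any criterion implying the R$_0$-property needs on the order of $n^{m-1}$ measurements or more. For $3\le m\le12$ we determine the number of general linear measurements only up to a factor of two.

## 2. Preliminaries

For $\mathcal A=(a_{i_1\cdots i_m})\in T_{m,n}$ put
$$(\mathcal Ax^{m-1})_i=\sum_{i_2,\dots,i_m}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.$$
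The tensor complementarity problem $(q,\mathcal A)$ asks for $x$ with
$$x\ge0,\qquad q+\mathcal Ax^{m-1}\ge0,\qquad x^\top(q+\mathcal Ax^{m-1})=0 .$$
The *majorization matrix* $M(\mathcal A)$ has $(i,j)$ entry $a_{ij\cdots j}$. Its $j$th column is $\mathcal Ae_j^{m-1}$.

**Definition 2.1** ([13]). A tensor $\mathcal A$ is

1. a *Q-tensor* if $(q,\mathcal A)$ is solvable for every $q\in\mathbb R^n$;
2. an *R$_0$-tensor* if $0$ is the only solution of $(0,\mathcal A)$;
3. an *R-tensor* if $0$ is the only solution of $(te,\mathcal A)$ for every $t\ge0$;
4. *semi-positive* (*strictly semi-positive*) if each $x\in\Delta$ has an index $i$ with $x_i>0$ and $(\mathcal Ax^{m-1})_i\ge0$ (respectively $>0$).

Strictly semi-positive tensors are R-tensors, and R-tensors are both R$_0$-tensors and Q-tensors [13].

**Definition 2.2.** Let $\mathfrak C$ be one of these classes and let $L:T_{m,n}\to\mathbb R^c$ be linear. We say that $L$ *certifies* $\mathcal A$ for $\mathfrak C$ if every $\mathcal B$ with $L(\mathcal B)=L(\mathcal A)$ belongs to $\mathfrak C$. We call $L$ a *test* for $\mathfrak C$ if the set of certified tensors has nonempty interior. The least rank of a test is denoted by $\kappa(\mathfrak C)$.

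The certified set is semialgebraic. Hence a map that is not a test certifies only a set of measure zero.

**Example 2.1.** The $\binom{n+m-1}{m}$ coefficients of the form $x^\top\mathcal Ax^{m-1}$ are a test for strict semi-positivity. They certify every tensor for which this form is positive on $\Delta$.

**Example 2.2.** The $\binom{n+m-2}{m-1}$ coefficients of $(\mathcal Ax^{m-1})_1$ are a test for R$_0$-tensors. They certify every tensor for which this form is negative on $\Delta$.

**Example 2.3.** For $m=2$, the $n(n+1)/2$ entries on and below the diagonal are a test for Q-matrices. If they are positive, then the largest index $i$ with $x_i>0$ satisfies Definition 2.1(4) strictly, whatever the other entries are.

Let $\mathcal P_k$ be the space of polynomial functions of degree at most $k$ on the hyperplane $e^\top x=1$. Each is the restriction of exactly one form of degree $k$. Put $H=\mathcal P_d^{\,n}$. The map $\pi:T_{m,n}\to H$ sending $\mathcal A$ to $x\mapsto\mathcal Ax^{m-1}$ is linear and onto. The classes above depend only on $\pi(\mathcal A)$, so we also speak of Q-maps in $H$.

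Given a test $L$, let $O$ be the interior of its certified set, and put
$$V=\pi(\ker L),\qquad U=\pi(O)+V,\qquad W=\{w\in H^*: w=0\text{ on }V\}.$$
Then $U$ is nonempty and open, all its members belong to the class tested, and
$$U+V=U,\qquad \dim W\le\operatorname{rank}L. \tag{2.1}$$

We use the following standard facts.

**Lemma 2.1** ([1, Chapter 2], [3, Chapters 6 and 7]).

1. A polynomial map does not increase the dimension of a semialgebraic set. A semialgebraic subset of $\mathbb R^a$ with empty interior has measure zero.
2. If a semialgebraic set $\Gamma\subset\mathbb R^a\times\mathbb R^b$ projects onto an open set $\Omega\subset\mathbb R^a$, then there is a map $\Omega\to\mathbb R^b$ whose graph lies in $\Gamma$ and which is $C^1$ on an open dense subset of $\Omega$.

Call $T\subset I_n$ a *coordinate set* for a subspace $E\subset\mathbb R^n$ if $x\mapsto x_T$ is a bijection from $E$ onto $\mathbb R^T$. A coordinate set for $E$ extends to one for any larger subspace. If $e_j\notin E$, then $E$ has a coordinate set not containing $j$.

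**Lemma 2.2.** Let $T$ be a coordinate set for $E$. Almost every $F\in H$ satisfies
$$\sum_{i\in T}x_iF_i(x)^2>0\quad\text{for all }x\in E\cap\Delta. \tag{2.2}$$

*Proof.* Suppose the sum vanishes at $x\in E\cap\Delta$, and let $S=\{i\in T:x_i>0\}$. Then $S\ne\emptyset$ and $F_S(x)=0$. Moreover $x$ lies in
$$X_S=\{x\in E\cap\Delta:x_{T\setminus S}=0\},$$
which has dimension at most $|S|-1$. For fixed $F$, the set $F_S(X_S)$ has measure zero in $\mathbb R^S$. So for almost every constant vector $v$, the map $(F+v)_S$ has no zero on $X_S$. Apply Fubini's theorem for each of the finitely many $S$. ∎

A *field* is a polynomial map $y=(y_1,\dots,y_n)$, of any degree, on the hyperplane $e^\top x=1$. It is *admissible* if $y_i(x)>0$ whenever $x\in\Delta$ and $x_i=0$, and some component $y_j$ is positive on all of $\Delta$. These are open conditions.

**Lemma 2.3.** If $y$ is admissible and $y^\top F<0$ on $\Delta$, then $F$ is not a Q-map.

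*Proof.* Let $y_j>0$ on $\Delta$, and suppose that $x$ solves the problem with $q=-e_j$. Then $x\neq0$; put $u=x/e^\top x$. The vector $z=F(x)-e_j$ is nonnegative, and $z_i>0$ implies $u_i=0$. Hence $y(u)^\top z\ge0$, and
$$y(u)^\top F(x)=y(u)^\top z+y_j(u)>0.$$
This is impossible, since $F(x)$ is a positive multiple of $F(u)$. ∎

For $Z\subset\Delta$, let $N(Z)$ be the space of maps in $H$ that vanish, together with their first derivatives along the hyperplane, at every point of $Z$.

Part (1) of the next lemma is a separation argument of the kind used in [8, Proposition 9]. Part (2) follows by differentiation, as in Terracini's lemma [14].

**Lemma 2.4.** Let $L$ be a test for Q-tensors and let $A\in U$. Let $y^*$ be a field, $Y$ a finite-dimensional space of fields, and
$$\Omega=\{z\in Y:y^*+z\text{ is admissible}\}.$$
There is an open dense set $\Omega_0\subset\Omega$ with the following property. For $z\in\Omega_0$ and $y=y^*+z$, there are a nonempty finite set $P\subset\Delta$ and numbers $c_p>0$ $(p\in P)$ such that:

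1. the functional $w(F)=\sum_{p\in P}c_p\,y(p)^\top F(p)$ belongs to $W$, and $w(A)\ge0$;
2. for each $v\in Y$ there is $w_v\in W$ that vanishes on $N(P)$ and satisfies
$$w_v(F)=\sum_{p\in P}c_p\,v(p)^\top F(p)\qquad\text{whenever }y^\top F\equiv0 .$$

*Proof.* Fix $z\in\Omega$, and let $y_j>0$ on $\Delta$. The open convex cone
$$K=\{F\in H:y^\top F<0\text{ on }\Delta\}$$
contains the constant map $-e_j$. By Lemma 2.3 it misses $A+V$. So there is a nonzero functional $w$ that is nonpositive on $K$ and nonnegative on $A+V$. Thus $w\in W$ and $w(A)\ge0$.

The closure of $K$ is $\{F:y^\top F\le0\text{ on }\Delta\}$. Hence $w$ lies in the closed convex cone generated by the functionals $F\mapsto y(p)^\top F(p)$, $p\in\Delta$. These functionals form a compact set and are all positive at $e_j$, so the cone they generate is already closed. By Carathéodory's theorem, with $r=\dim H$, we may take
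$$w(F)=\sum_{l=1}^rc_l\,y(p_l)^\top F(p_l),\qquad p_l\in\Delta,\quad c_l\ge0,\quad\sum_lc_l=1. \tag{2.3}$$

The set of $(z,c_1,\dots,c_r,p_1,\dots,p_r)$ for which (2.3) defines $w\in W$ with $w(A)\ge0$ is semialgebraic. By Lemma 2.1(2), we can choose $c_l$ and $p_l$ as functions of $z$ that are $C^1$ on an open dense set $\Omega_0$. For $z\in\Omega_0$, let $P$ be the set of points $p_l$ with $c_l>0$, adding the weights of repeated points. This gives (1).

Let $w_v$ be the derivative of (2.3) with respect to $z$ in the direction $v$. It belongs to $W$ because $W$ is a linear space. With $g=y^\top F$,
$$w_v(F)=\sum_lc_l\,v(p_l)^\top F(p_l)+\sum_l\big(\dot c_l\,g(p_l)+c_l\,Dg(p_l)\dot p_l\big).$$
If $c_l=0$ at $z$, then $\dot c_l=0$, since $c_l\ge0$ near $z$. So only points of $P$ contribute, and (2) follows. ∎

We will also use the inequality
$$(n-1-s)k+1\ \ge\ \sum_{u=s}^{s+k-1}(n-u)\qquad(k=0,1,2,\dots). \tag{2.4}$$
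It holds because the difference of the two sides is $(k-1)(k-2)/2$.

## 3. Tests for Q-Tensors and Some Classes of Structured Tensors

We begin with the values of the majorization matrix that force the Q-property. Condition (3) below says that, after a positive scaling of the rows, each diagonal entry is positive and is smallest in its column.

**Theorem 3.1.** Let $m\ge3$ and $M=(m_{ij})\in\mathbb R^{n\times n}$. The following are equivalent:

1. every $\mathcal A\in T_{m,n}$ with $M(\mathcal A)=M$ is a Q-tensor;
2. for every $q$, the linear problem $(q,M)$ has a solution with at most one nonzero component;
3. there is a vector $r>0$ with $m_{ij}/r_i\ge m_{jj}/r_j>0$ for all $i,j$.

In particular, $\mathcal A\mapsto M(\mathcal A)$ is a test for Q-tensors, and $\kappa(\mathrm Q)\le n^2$.

*Proof.* (2)⇒(1). If $te_j$ solves $(q,M)$, then $t^{1/d}e_j$ solves $(q,\mathcal A)$.

(1)⇒(2). The vectors $q$ having a solution as in (2) form a finite union of closed polyhedral cones. Suppose this union is not $\mathbb R^n$. Choose $q$ outside it such that $q_S$ is not in the range of any singular principal submatrix $M_{SS}$. Then $(q,M)$ has finitely many solutions, each with at least two positive components.

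The form $h(x)=(e^\top x)^d-\sum_ix_i^d$ is nonnegative on $\mathbb R^n_+$ and vanishes there only on the coordinate axes. Choose $\lambda>0$ with $\lambda h(z^{[1/d]})\ge1$ for every solution $z$ of $(q,M)$. Take $\mathcal A$ with
$$\mathcal Ax^{m-1}=Mx^{[d]}+\lambda h(x)q .$$
Then $M(\mathcal A)=M$. If $x$ solves $(q,\mathcal A)$, then $z=x^{[d]}/(1+\lambda h(x))$ solves $(q,M)$, and
$$\lambda h(z^{[1/d]})=\frac{\lambda h(x)}{1+\lambda h(x)}<1.$$
This contradicts the choice of $\lambda$, so (1) fails.

(3)⇒(2). If $q\ge0$, take $z=0$. Otherwise choose $j$ minimizing $q_j/r_j$, and put $t=-q_j/m_{jj}>0$. Then
$$q_i+tm_{ij}\ge r_i\left(\frac{q_i}{r_i}-\frac{q_j}{r_j}\right)\ge0,$$
and $q_j+tm_{jj}=0$. So $te_j$ is a solution.

(2)⇒(3). Applying (2) to $q=-u$ shows that, for each $u>0$, some index $j$ satisfies
$$m_{jj}>0\quad\text{and}\quad m_{ij}/m_{jj}\ge u_i/u_j\ \text{ for all }i. \tag{3.1}$$
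If one component of $u$ is sufficiently large relative to the others, only its index can satisfy (3.1). Hence all entries of $M$ are positive.

Put $\gamma_{ij}=m_{ij}/m_{jj}$. Suppose that a cycle $j_1,\dots,j_k,j_{k+1}=j_1$ has $\prod_t\gamma_{j_{t+1}j_t}<1$. Then we can choose $u>0$ with $u_{j_{t+1}}>\gamma_{j_{t+1}j_t}u_{j_t}$ for all $t$, and with $u_{j_1}>\gamma_{j_1l}u_l$ for all $l$ off the cycle. No index satisfies (3.1) for this $u$. So every cycle has product at least $1$.

Now use the standard shortest-path construction. Give the step from $j$ to $i$ the weight $\gamma_{ij}$, and let $r_i$ be the least product of weights along a walk from $1$ to $i$. Then $0<r_i\le\gamma_{ij}r_j$, which is (3).

Finally, (3) holds on the open set where $0<m_{jj}<m_{ij}$ for all $i\ne j$. ∎

The Q-tensors in [12, Examples 1–3] satisfy condition (3). The next example shows how far such tensors can be from the classes of [13].

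**Example 3.1.** Let $\mathcal A\in T_{3,3}$ be symmetric, with entries $1$, $2$ or $t$ according as the three indices take one, two or three distinct values. By Theorem 3.1, $\mathcal A$ and all its principal sub-tensors are Q-tensors for every real $t$. However, $\mathcal Ae^2=(13+2t)e$. So $\mathcal A$ is not an R$_0$-tensor for $t=-13/2$, and is not semi-positive for $t<-13/2$.

Next we consider tests that read entries.

**Theorem 3.2.** Let $\Sigma\subset I_n^m$ be a set of positions whose entries form a test for Q-tensors. If $m\ge3$, then $|\Sigma|\ge n^2$, with equality only for $\Sigma=\{(i,j,\dots,j):i,j\in I_n\}$. If $m=2$, then $|\Sigma|\ge n(n+1)/2$, and this bound is attained.

*Proof.* For $F\in H$ and $j\in I_n$ put
$$X_j(F)=\{x\in\Delta: F_i(x)\ge0\text{ and }x_iF_i(x)=0\text{ for all }i\ne j\}.$$
This set is compact and does not depend on $F_j$. A solution for $q=-e_j$, scaled into $\Delta$, is a point of $X_j(F)$ at which $F_j>0$. Therefore:

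$(*)$ If $F\in U$ and the monomial $x_{i_2}\cdots x_{i_m}$ is positive on $X_j(F)$, then $(j,i_2,\dots,i_m)\in\Sigma$.

Indeed, otherwise we could subtract a large multiple of this monomial from $F_j$ and obtain a member of $U$ that is not a Q-map.

Call $F$ *generic* if (2.2) holds with $E=\mathbb R^n$ and $T=I_n$. For generic $F$ we have $x_j>0$ on $X_j(F)$. So $(*)$ shows that every diagonal position lies in $\Sigma$.

Suppose that $i\ne j$ and $(i,j,\dots,j)\notin\Sigma$. Take a generic $F\in U$. The compact set
$$X'=\{x\in\Delta:x_i=0,\ F_k(x)\ge0\text{ and }x_kF_k(x)=0\text{ for all }k\ne i,j\}$$
does not depend on $F_i$, and $x_j>0$ on it. Subtract a large multiple of $x_j^d$ from $F_i$, so that the new $i$th component is negative on $X'$. We obtain $F'\in U$ such that $x_i>0$ on $X_j(F')$.

By compactness, this property persists under small perturbations of $F'$. So there is a generic $F''\in U$ with $x_ix_j>0$ on $X_j(F'')$. By $(*)$, $\Sigma$ contains every position $(j,i_2,\dots,i_m)$ with $i_2,\dots,i_m\in\{i,j\}$.

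Now count, for each pair $\{i,j\}$, the positions of $\Sigma$ whose set of indices is exactly $\{i,j\}$. Either they include both $(i,j,\dots,j)$ and $(j,i,\dots,i)$, or there are at least $2^{m-1}-1$ of them. For $m\ge3$ the latter number is at least $3$. Hence $|\Sigma|\ge n+2\binom n2=n^2$, with equality only in the stated case. For $m=2$ we get $|\Sigma|\ge n+\binom n2$, which is attained by Example 2.3. ∎

A general linear measurement involves many entries at once, so the argument above is no longer available. We use Lemma 2.4 instead.

**Theorem 3.3.** For every $m\ge3$, $\kappa(\mathrm Q)\ge n(n+1)/2$.

*Proof.* Let $L$ be a test, and let $U_0$ be a countable dense subset of $U$. For $T\subsetneq I_n$, $A\in U_0$ and $\lambda\in\mathbb N$, apply Lemma 2.4 with
$$y^*=\sum_{i\in T}(1-\lambda x_iA_i)e_i,\qquad Y=\{v\in\mathcal P_1^n:v_T=0\}.$$
Let $\Lambda$ be the open set of $\eta\in\mathcal P_1^n$ whose components are all positive on $\Delta$. For $\eta\in\Lambda$, the field $\eta^T=\sum_{i\notin T}\eta_ie_i$ lies in $\Omega$. The condition $\eta^T\in\Omega_0$ defines an open dense subset of $\Lambda$. By Baire's theorem, we may fix one $\eta\in\Lambda$ satisfying it for all the countably many triples $(T,A,\lambda)$.

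We construct subspaces $0=E_0\subsetneq E_1\subsetneq\cdots\subsetneq E_\tau=\mathbb R^n$ with nested coordinate sets $T_t$. Suppose $E_t\ne\mathbb R^n$. Condition (2.2) for $(E_t,T_t)$ is open, and it is dense by Lemma 2.2. So some $A\in U_0$ satisfies it. For large $\lambda$, the field $y^{(t)}=y^*+\eta^{T_t}$ then satisfies
$$(y^{(t)})^\top A<0\quad\text{on }E_t\cap\Delta.$$
Lemma 2.4 gives a set $P_t$ and functionals $w^t,w^t_v\in W$. Since $w^t(A)\ge0$, we have $P_t\not\subset E_t$. Put $E_{t+1}=E_t+\operatorname{span}P_t$.

Fix $t$, and let $s=\dim E_t$ and $k=\dim E_{t+1}-s$. Choose $j\notin T_t$. Choose linear forms $\ell_1,\dots,\ell_k$ that vanish on $E_t$ and are linearly independent as functions on $P_t$. Since $d\ge2$, the maps
$$G=\Big(\sum_a\ell_a^2\Big)e_j,\qquad F^{i,a}=\ell_a\,(\eta_je_i-\eta_ie_j)\quad(i\notin T_t\cup\{j\},\ 1\le a\le k)$$
belong to $H$.

For every $t'\le t$, the field $y^{(t')}$ agrees with $\eta$ outside $T_t$, so $(y^{(t')})^\top F^{i,a}\equiv0$. For $t'<t$ we have $P_{t'}\subset E_t$. Hence $F^{i,a}$ vanishes on $P_{t'}$, and $G\in N(P_{t'})$. By Lemma 2.4, all functionals from earlier stages vanish on $G$ and on every $F^{i,a}$.

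At stage $t$ itself, $w^t(G)>0$ and $w^t(F^{i,a})=0$. For $i,i'\notin T_t\cup\{j\}$,
$$w^t_{\ell_be_{i'}}(F^{i,a})=\delta_{ii'}\sum_{p\in P_t}c_p\,\eta_j(p)\,\ell_a(p)\ell_b(p).$$
The sums on the right form a positive definite matrix in $(a,b)$. So stage $t$ gives a nonsingular block of size $(n-1-s)k+1$.

The matrix of all these functionals evaluated on all these maps is block triangular, hence nonsingular. By (2.1) and (2.4),
$$\operatorname{rank}L\ge\dim W\ge\sum_{u=0}^{n-1}(n-u)=\frac{n(n+1)}2.\qquad∎$$

In that proof, each new point costs one row for all later stages. To reach $n^2$, we first handle linearly independent points with polynomials of low degree. We give up a row only when a further point falls in their span.

**Theorem 3.4.** Let $m\ge13$. Every test $L$ for Q-tensors has rank at least $n^2$. If its rank is $n^2$, then
$$\ker L=\{\mathcal A\in T_{m,n}:M(\mathcal A)=0\}.$$
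In particular, $\kappa(\mathrm Q)=n^2$.

*Proof.* Let
$$J=\{j\in I_n:F(e_j)=0\text{ for all }F\in V\}.$$
If $J=I_n$, then $M(\mathcal A)=0$ for all $\mathcal A\in\ker L$, and both conclusions follow. So assume $J\neq I_n$. We prove that $\dim W>n^2$. For $Z\subset\Delta$ put
$$\rho(Z)=\dim\{w\in W:w=0\text{ on }N(Z)\}.$$

A *state* is a pair $(B,C)$ of disjoint subsets of $\Delta$, each linearly independent, with $C\subset\operatorname{span}B$. For a state write
$$E=\operatorname{span}C,\qquad Z=B\cup(E\cap\Delta).$$
To *insert* a point $p\in\Delta\setminus Z$, add it to $B$ if $p\notin\operatorname{span}B$, and to $C$ otherwise. The result is a state whose set $Z$ contains $p$ and the old $Z$.

*Step 1: separating polynomials.* For each $p\in\Delta\setminus Z$, some $f\in\mathcal P_3$ vanishes on $Z$ but not at $p$.

To see this, take a linear form that vanishes on $E$ but not at $p$. If $p\notin\operatorname{span}B$, multiply it by a linear form that vanishes on $B$ but not at $p$. If $p\in\operatorname{span}B$, then $p$ has at least two nonzero coordinates in the basis $B$, because $p\in\Delta\setminus B$. In that case multiply by the two corresponding coordinate functions, extended linearly to $\mathbb R^n$.

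Similarly, for each $b\in B\setminus E$ there is $f_b\in\mathcal P_2$ that vanishes on $Z\setminus\{b\}$ and has $f_b(b)=1$. It is the product of a linear form vanishing on $E$ and one vanishing on $B\setminus\{b\}$.

*Step 2: a field that is negative on $Z$.* Suppose that some $j\notin J$ has $e_j\notin E$. Put $s=\dim E$, and choose a coordinate set $T$ for $E$ with $j\notin T$.

Since $j\notin J$ and $U+V=U$, the open set of $A\in U$ for which $A(e_j)$ has a negative component is nonempty. By Lemma 2.2, choose $A$ in this set satisfying (2.2), with $A_i(b)\ne0$ for all $i\in I_n$ and $b\in B$. There is a constant vector $u>0$ with $u^\top A(e_j)<0$.

Let $B'=B\setminus(E\cup\{e_j\})$. For $b\in B'$ choose $i(b)\ne j$ with $b_{i(b)}>0$. Define
$$y^*=u-\lambda_1\sum_{i\in T}x_iA_i(x)\,e_i-\lambda_2\sum_{b\in B'}x_{i(b)}f_b(x)\,A_{i(b)}(b)\,e_{i(b)} .$$
We have $y^*_j=u_j$, and $y_i^*=u_i$ wherever $x_i=0$. So $y^*$ is admissible. Also $y_i^*\in\mathcal P_3$ for $i\notin T$.

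Both sums vanish at $e_j$, so $(y^*)^\top A<0$ there. The second sum vanishes on $E\cap\Delta$, so by (2.2) the same inequality holds on $E\cap\Delta$ for large $\lambda_1$. At $b\in B'$, the second sum contributes $-\lambda_2b_{i(b)}A_{i(b)}(b)^2$. Taking $\lambda_2$ large, we obtain
$$(y^*)^\top A<0\quad\text{on }Z. \tag{3.2}$$

*Step 3: one round.* Apply Lemma 2.4 to $A$, $y^*$ and
$$Y=\{v\in\mathcal P_3^n:v_i=0\text{ for }i\in T\cup\{j\}\}.$$
Choose $z\in\Omega_0$ so small that $y=y^*+z$ still satisfies (3.2). We obtain $P$, $w$ and $w_v$. Since $w(A)\ge0$, we have $P\not\subset Z$.

Go through the points of $P$, inserting each one that is not in the current set $Z$. Let $p_1,\dots,p_k$ be the inserted points, so that $k\ge1$. From now on, $Z$ denotes the set before the round and $Z'\supset Z\cup P$ the set after it. We claim that
$$\rho(Z')\ge\rho(Z)+(n-1-s)k+1. \tag{3.3}$$

By Step 1, applied just before each insertion, there are $f_1,\dots,f_k\in\mathcal P_3$ such that $f_a$ vanishes at $p_1,\dots,p_{a-1}$ but not at $p_a$. They are therefore linearly independent as functions on $P\setminus Z$.

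Let $g\in\mathcal P_6$ be the sum of the squares of a basis of $\{f\in\mathcal P_3:f=0\text{ on }Z\}$. It vanishes with its first derivatives on $Z$. By Step 1 it is positive on $\Delta\setminus Z$. Consider the maps
$$G=g\,e_j,\qquad F^{i,a}=g f_a\,(y_je_i-y_ie_j)\quad(i\notin T\cup\{j\},\ 1\le a\le k).$$
Their degrees are at most $6+3+3=12\le d$. So they belong to $H$, and hence to $N(Z)$.

We have $y_j=u_j$ and $y^\top F^{i,a}\equiv0$. Thus $w(G)>0$ and $w(F^{i,a})=0$. For $i,i'\notin T\cup\{j\}$,
$$w_{f_be_{i'}}(F^{i,a})=\delta_{ii'}\,u_j\sum_{p\in P}c_p\,g(p)f_a(p)f_b(p).$$
These sums form a positive definite matrix in $(a,b)$. Therefore the $(n-1-s)k+1$ functionals $w$ and $w_{f_be_{i'}}$ have linearly independent restrictions to $N(Z)$.

All of them belong to $W$ and vanish on $N(Z')$. So do the functionals counted by $\rho(Z)$, whose restrictions to $N(Z)$ are zero. This proves (3.3).

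*Step 4: counting.* Start from $B=\{e_j:j\in J\}$ and $C=\emptyset$. The functionals $F\mapsto F_i(e_j)$, with $i\in I_n$ and $j\in J$, show that initially $\rho(Z)\ge n|J|$.

Perform rounds as long as some $j\notin J$ has $e_j\notin E$. Each round inserts a point, and $|B|,|C|\le n$, so the process stops. Put $\nu=n-|J|\ge1$. At the end, $E$ contains $e_j$ for all $j\notin J$. Hence $|C|\ge\nu$ and $|B|=n$.

Consider a round that starts with $\dim E=s$ and inserts $k_1$ points into $B$ and $k_2$ points into $C$. Split its gain in (3.3) as
$$(n-1-s)k_1+\big((n-1-s)k_2+1\big).$$
If the $i$th point of $B$ is inserted in this round, then $s\le i-1$. So this point contributes
$$n-1-s\ge n-i \tag{3.4}$$
to the first term. The second term is at least $\sum_{u=s}^{s+k_2-1}(n-u)$, by (2.4). Summing over all rounds, with $C$ now the final set, gives
$$\dim W\ge n(n-\nu)+\sum_{i=n-\nu+1}^n(n-i)+\sum_{u=0}^{|C|-1}(n-u)=n^2+\sum_{u=\nu}^{|C|-1}(n-u). \tag{3.5}$$
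If $|C|>\nu$, then $\dim W>n^2$.

Suppose that $|C|=\nu$. Then the final space $E$ is $\operatorname{span}\{e_j:j\notin J\}$. We find a point of $B$, with number $i\ge2$, that is inserted in a round with $s=0$.

- If $J\ne\emptyset$, take the first point inserted into $B$, so that $i=|J|+1$. At the start of its round, $\operatorname{span}C$ lies both in $\operatorname{span}\{e_j:j\in J\}$ and in the final $E$. Hence $s=0$.
- If $J=\emptyset$, take the second point of $B$. At the start of its round $|B|\le1$, so $\Delta\cap\operatorname{span}B=B$. Hence $C=\emptyset$ and $s=0$.

For this point (3.4) is strict. So the inequality in (3.5) is strict, and $\dim W>n^2$. ∎

**Corollary 3.5.**

1. Let $m\ge3$. For almost every $\mathcal A\in T_{m,n}$, some set of at most $n^2$ entries certifies $\mathcal A$ as a Q-tensor if and only if $M(\mathcal A)$ satisfies Theorem 3.1(3).
2. Let $m\ge13$. A test for Q-tensors of rank $n^2$ certifies exactly the tensors whose majorization matrices satisfy Theorem 3.1(3).

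*Proof.* There are finitely many sets of entries, and those that are not tests certify sets of measure zero. So (1) follows from Theorems 3.1 and 3.2. Part (2) follows from Theorems 3.1 and 3.4. ∎

The other classes are much more expensive to certify when $m$ is large. The proof below uses the failure of transitivity, as in [11, Section 1.4].

**Theorem 3.6.** For every $m\ge2$,
$$\kappa(\mathrm R_0)=\binom{n+m-2}{m-1}\le\kappa(\mathrm R)\le\binom{n+m-1}{m}.$$
For semi-positive tensors and for strictly semi-positive tensors, $\kappa=\binom{n+m-1}{m}$.

*Proof.* The upper bounds follow from Examples 2.1 and 2.2. It remains to prove the lower bounds for R$_0$-tensors and for semi-positive tensors.

Given a test, put
$$R_i=\{F_i:F\in V,\ F_1=\dots=F_{i-1}=0\}\subset\mathcal P_d .$$
Then $\dim W=\sum_i\operatorname{codim}R_i$.

Let $S\subset I_n$ be nonempty. Suppose that each $R_i$, $i\in S$, contains a polynomial that is not identically zero on the face of $\Delta$ with support $S$. Choose a point $x$ with support exactly $S$ at which none of these polynomials vanishes. By triangularity,
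$$\{F_S(x):F\in V\}=\mathbb R^S.$$
So $F_S(x)$ takes every value as $F$ ranges over $U$.

For R$_0$-tensors, take $S=I_n$. The value $F(x)=0$ is impossible, so some $R_i$ is zero. Hence $\dim W\ge\dim\mathcal P_d=\binom{n+m-2}{m-1}$.

For semi-positive tensors, $F_S(x)<0$ is impossible for every $S$. So each $S$ has an index $i$ for which $R_i$ vanishes on that face, and then $\operatorname{codim}R_i\ge\binom{|S|+d-1}{d}$. Start with $S=I_n$ and repeatedly remove such an index. This gives
$$\dim W\ge\sum_{k=1}^n\binom{k+d-1}{d}=\binom{n+m-1}{m}.\qquad∎$$

For $m\ge3$, the results are summarized below.

| Class | Least number of linear measurements in a test |
|---|---|
| Q-tensors, $m\ge13$ | $n^2$ |
| Q-tensors, $3\le m\le12$ | between $n(n+1)/2$ and $n^2$; exactly $n^2$ for entries |
| R$_0$-tensors | $\binom{n+m-2}{m-1}$ |
| R-tensors | between $\binom{n+m-2}{m-1}$ and $\binom{n+m-1}{m}$ |
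| (Strictly) semi-positive tensors | $\binom{n+m-1}{m}$ |

The uniqueness in Theorem 3.4 does not extend to all orders $m\ge3$. For $m=3$ and $n=2$, Example 2.1 gives a second test of rank $4$.

**Question 3.1.**

- Is $\kappa(\mathrm Q)=n^2$ also for $3\le m\le12$? Is $\kappa(\mathrm Q)=n(n+1)/2$ for matrices?
- A test gives an open family of parallel affine spaces of Q-tensors. For $m\ge3$, can a single affine space of Q-tensors have codimension less than $n^2$?

## References

1. J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
2. R. W. Cottle, Completely-Q matrices, *Math. Programming* 19 (1980), 347–351.
3. L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.
4. M. Gerstenhaber, On nilalgebras and linear varieties of nilpotent matrices I, *Amer. J. Math.* 80 (1958), 614–622.
5. M. S. Gowda, Polynomial complementarity problems, arXiv:1609.05267.
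6. Z.-H. Huang, Y.-Y. Suo, J. Wang, On Q-tensors, arXiv:1509.03088.
7. K. G. Murty, On the number of solutions to the complementarity problem and spanning properties of complementary cones, *Linear Algebra Appl.* 5 (1972), 65–108.
8. D. Needell, W. Swartworth, D. P. Woodruff, Testing positive semidefiniteness using linear measurements, arXiv:2204.03782.
9. S. Pratihar, M. S. Gowda, K. C. Sivakumar, Linear complementarity properties of some classes of banded matrices, arXiv:2603.10322.
10. R. Quinlan, Spaces of matrices without non-zero eigenvalues in their field of definition, and a question of Szechtman, *Linear Algebra Appl.* 434 (2011), 1580–1587.
11. C. de Seguins Pazzis, Large affine spaces of non-singular matrices, arXiv:1102.2493.
12. S. Sharma, K. Palpandi, A criterion for Q-tensors, arXiv:2304.08119.
13. Y. Song, L. Qi, Properties of tensor complementarity problem and some classes of structured tensors, arXiv:1412.0113.
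14. A. Terracini, Sulle $V_k$ per cui la varietà degli $S_h$ $(h+1)$-seganti ha dimensione minore dell'ordinario, *Rend. Circ. Mat. Palermo* 31 (1911), 392–396.
15. Y. Wang, Z.-H. Huang, X.-L. Bai, Exceptionally regular tensors and tensor complementarity problems, *Optim. Methods Softw.* 31 (2016), 815–828.
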